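# A Necessary and Sufficient Damping Condition for Second Order Dynamical Systems and Inertial Algorithms for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which damping and relaxation functions stabilize the system $\ddot x+\alpha(t)\dot x+\beta(t)S_tx=0$ for all residuals $S_t$ of quasi-nonexpansive maps with a common fixed point on a Hilbert space. This class contains the usual reformulations of monotone equilibrium problems and of strongly pseudo-monotone ones of Lipschitz type. The functions $\alpha,\beta$ are only assumed measurable and bounded between positive constants. All trajectories are bounded if and only if one explicit scalar linear equation becomes non-oscillatory after a square integrable change of its potential. In that case they converge, weakly under demiclosedness and exponentially under an error bound. Otherwise a planar zero-sum game, with a suitable time-dependent proximal parameter, has a trajectory escaping to infinity. We prove the corresponding characterization for the relaxed inertial algorithm, with inertia in a compact subset of $(0,1)$ and relaxation in a compact subset of $(0,2)$. We also show that the inertial proximal algorithm converges for every inertial sequence in the closed interval $[0,1/3]$, monotone or not.

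**Keywords** Equilibrium problem · Second order dynamical system · Variable damping · Inertial algorithm · Non-oscillation · Hardy inequality

**Mathematics Subject Classification** 47J20 · 47J25 · 34C10 · 34G20

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $f$ be a bifunction which vanishes on the diagonal and is convex and lower semicontinuous in its second argument. The equilibrium problem $EP(f,C)$ of Blum and Oettli [8] asks for a point $x^*\in C$ with
$$f(x^*,y)\ge0\quad\text{for all }y\in C.$$
We write $Sol(f,C)$ for its solution set. Variational inequalities, saddle point problems and Nash games all have this form.

Many solution methods describe $Sol(f,C)$ as the zero set of a residual map $S$ satisfying
$$\langle Sx,x-x^*\rangle\ge\|Sx\|^2\qquad\forall x\in H,\ x^*\in Sol(f,C).$$
Adding inertia to the fixed point iteration leads to the system $\ddot x+\alpha(t)\dot x+\beta(t)Sx=0$ and to its discretization, the relaxed inertial algorithm. Since $S$ need not be a gradient, too much inertia causes divergence. The basic question is which coefficients may be used.

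For constant coefficients and cocoercive $S$, Attouch and Maingé [5] proved convergence when $\beta<\alpha^2$. They showed with a planar rotation that the constant cannot be improved. Boţ and Csetnek [9] allowed variable coefficients, provided that $\alpha$ decreases, $\beta$ increases and $\sup\beta/\alpha^2<1$. Other sufficient conditions, which cover vanishing damping, were given in [3,6]. Vuong [18] and Vinh, Tran and Vuong [17] obtained exponential convergence for strongly pseudo-monotone problems. In [17], which is our starting point, trajectories are constructed for measurable coefficients, but convergence is proved only when $\alpha$ and $\alpha/\beta$ decrease and two further inequalities hold.

The situation in discrete time is similar. The theorem of Alvarez and Attouch [1] requires a nondecreasing inertial sequence with supremum below $1/3$. Further sufficient conditions were found in [4,14], and alternating schedules with larger values in [12,15]. To our knowledge, no necessary and sufficient condition for variable coefficients was known in either setting.

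We give such a condition. Let $\alpha,\beta$ be measurable and bounded between positive constants, and put $m(t)=\int_t^\infty e^{-\int_t^s\alpha}\,ds$. We prove that all trajectories are bounded for all residual maps if and only if, for some $V\in L^2(0,\infty)$, the scalar equation
$$\ddot y+\Big(\alpha(t)+\frac1{m(t)}\Big)\dot y+\big(\beta(t)-V(t)\big)y=0$$
has an eventually positive solution. Under this condition the trajectories converge, weakly for demiclosed residuals and exponentially in the setting of [17]. The criterion also decides all borderline cases. For instance, if $\alpha$ is constant and $\beta(t)$ decreases to $\alpha^2$, it holds exactly when $\beta-\alpha^2\in L^2$.

Necessity refers to a class of problems. We prove it for time-independent locally Lipschitz residual maps on $\mathbb R^3$, and for monotone equilibrium problems with a variable proximal parameter. We do not claim it for the smaller class of time-independent cocoercive maps.

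The weight $m$ and its discrete version come from Attouch and Cabot [2,4], and the planar test problem comes from [5]. The link between non-oscillation, Riccati equations and quadratic forms is classical [11]. The new ingredients are a Lyapunov function of degree four, which still dissipates in the borderline case, and a growth formula for the planar problem whose error also has degree four.

Section 2 collects preliminaries. Section 3 introduces the dynamical system and the scalar condition. The characterization is proved in Section 4, and its discrete counterpart in Section 5. Section 6 contains examples.

## 2 Preliminaries

We write $\|\cdot\|_q$ for the norm of $L^q$ or $\ell^q$, and $r^+,r^-$ for the positive and negative parts of $r$. The letters $c,M$ denote positive constants which may change from line to line. Unless an error bound is involved, they depend only on the coefficients of the method.

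**Definition 1** Let $\emptyset\ne Z\subset H$. Maps $S_t:H\to H$, indexed by $t\ge0$ or by $t\in\mathbb N$, form a *residual family for* $Z$ if
$$\langle S_tx,x-x^*\rangle\ge\|S_tx\|^2\qquad\text{for all }t,\ x\in H,\ x^*\in Z.\tag{1}$$
Such a family

(a) is *demiclosed* if $t_n\to\infty$, $x_n\rightharpoonup x$ and $S_{t_n}x_n\to0$ imply $x\in Z$;

(b) has an *error bound* if $Z=\{x^*\}$ and there is $\kappa>0$ with $\|x-x^*\|\le\kappa\|S_tx\|$ for all $t,x$.

Inequality (1) says that $I-2S_t$ does not increase the distance to points of $Z$. It implies $\|S_tx\|\le\|x-x^*\|$.

**Example 1** (a) Let $f$ be $\delta$-strongly pseudo-monotone on $C$, that is, $f(x,y)\ge0$ implies $f(y,x)\le-\delta\|x-y\|^2$. Assume that
$$f(x,y)+f(y,z)\ge f(x,z)-L\|x-y\|\|y-z\|\qquad\forall x,y,z\in H,$$
and let $x^*$ solve $EP(f,C)$. For $0<\lambda<4\delta/L^2$ set
$$\psi_\lambda(x)=\operatorname*{argmin}_{y\in C}\{\lambda f(x,y)+\tfrac12\|y-x\|^2\},\qquad\xi=1-\frac{\lambda L^2}{4\delta}.$$
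By [17, Proposition 2], every $x\in H$ satisfies
$$\langle x-\psi_\lambda(x),x-x^*\rangle\ge\xi\|x-\psi_\lambda(x)\|^2,\qquad\|x-x^*\|\le\frac{1+\lambda\delta+\lambda L}{\lambda\delta}\|x-\psi_\lambda(x)\|.$$
Hence $S=\xi(I-\psi_\lambda)$ is a residual family with an error bound.

(b) We call $EP(f,C)$ *monotone* if $f(x,y)+f(y,x)\le0$ on $C$ and each $f(\cdot,y)$ is upper semicontinuous along segments. The resolvent $J_\lambda x$ is then the unique $z\in C$ with
$$\lambda f(z,y)+\langle z-x,y-z\rangle\ge0\qquad\forall y\in C.$$
It is firmly nonexpansive, and its fixed point set is $Sol(f,C)$ [10]. If this set is nonempty, $S_t=I-J_{\lambda(t)}$ is therefore a residual family for it.

This family is demiclosed when $\inf\lambda>0$. Indeed, in the situation of Definition 1(a), the points $z_n=J_{\lambda(t_n)}x_n$ converge weakly to $x$ and satisfy $f(y,z_n)\le\langle z_n-x_n,y-z_n\rangle/\lambda(t_n)\to0$. So $f(y,x)\le0$ for all $y\in C$, and Minty's lemma [8] gives $x\in Sol(f,C)$. The same statements hold for the resolvents of a maximal monotone operator with a zero [7].

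(c) If $T$ is quasi-nonexpansive and $I-T$ is demiclosed at zero, then $(I-T)/2$ is a demiclosed residual family for $\operatorname{Fix}T$.

**Example 2** Identify $\mathbb R^2$ with $\mathbb C$. The zero-sum game with cost $-x_1x_2$ is the monotone problem with $C=\mathbb C$ and $f(x,y)=\langle ix,y-x\rangle$. We call it the *planar game*. Its only solution is $0$, and
$$x-J_\lambda x=\zeta(\lambda)x,\qquad\zeta(\omega):=\frac{i\omega}{1+i\omega}=\frac{\omega^2+i\omega}{1+\omega^2}.$$
Given numbers $\kappa_j\in(0,1]$, we also use the *product game* on $\ell^2(\mathbb C)$, defined by $f(x,y)=\sum_j\langle i\kappa_jx^{(j)},y^{(j)}-x^{(j)}\rangle$. Here $I-J_\lambda$ multiplies the $j$th coordinate by $\zeta(\kappa_j\lambda)$.

**Lemma 1** (Opial [16]) *Let $Z\ne\emptyset$. If $\|x(t)-x^*\|$ converges as $t\to\infty$ for each $x^*\in Z$, and all weak sequential cluster points of $x(t)$ lie in $Z$, then $x(t)$ converges weakly to a point of $Z$. The same holds for sequences.*

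## 3 A second order dynamical system

Throughout Sections 3 and 4, the functions $\alpha,\beta$ are measurable on $[0,\infty)$ and
$$0<\alpha_0\le\alpha(t)\le\alpha_1,\qquad0<\beta_0\le\beta(t)\le\beta_1.\tag{A}$$
For a residual family $(S_t)$ we consider
$$\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)S_tx(t)=0.\tag{2}$$

**Definition 2** A *trajectory* of (2) is a function $x:[0,\infty)\to H$ such that $x,\dot x$ are locally absolutely continuous and (2) holds almost everywhere.

If $S_tx$ is measurable in $t$ and uniformly Lipschitz in $x$, each initial condition determines a unique trajectory. Our results apply to every trajectory and do not use this property.

Define
$$m(t)=\int_t^\infty\exp\Big(-\int_t^s\alpha\Big)ds,\qquad a(t)=\alpha(t)+\frac1{m(t)}.$$
Then $\dot m=\alpha m-1$, $\ \alpha_0\le1/m\le\alpha_1$ and $2\alpha_0\le a\le2\alpha_1$. A *test function* is a real Lipschitz function with compact support in $(0,\infty)$. For a test function $\phi$ put
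$$Q(\phi)=\int_0^\infty\Big[\big(\dot\phi-\tfrac a2\phi\big)^2-\beta\phi^2\Big]dt.$$
We will use a non-oscillation condition and an inequality of Hardy type. Theorem 2 shows that they are equivalent.

**(N)** There is $V\in L^2(0,\infty)$ such that $\ddot y+a\dot y+(\beta-V)y=0$ has a solution which is positive for all large $t$.

**(H)** There is $K\ge0$ such that $Q(\phi)\ge-K\|\phi\|_4^2$ for all test functions $\phi$.

**Proposition 1** *Condition (H) implies condition (N).*

*Proof* For $T>0$, the functional $Q(\phi)+\frac12\|\phi\|_4^4$ is coercive and weakly lower semicontinuous on $H_0^1(0,T)$. Let $\phi_T$ be a minimizer. Comparing $\phi_T$ with its scalar multiples gives $Q(\phi_T)+\|\phi_T\|_4^4=0$. Since (H) extends to $H_0^1(0,T)$ by density, it follows that $\|\phi_T^2\|_2\le K$.

We now use the convexity argument of [13, Theorem 7.8]. Let $\phi$ be a test function supported in $(0,T)$, and let $\chi=(\phi_T^2+\varepsilon\phi^2)^{1/2}$. We have
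$$\chi\big(\dot\chi-\tfrac a2\chi\big)=\phi_T\big(\dot\phi_T-\tfrac a2\phi_T\big)+\varepsilon\phi\big(\dot\phi-\tfrac a2\phi\big),$$
so the Cauchy–Schwarz inequality gives $Q(\chi)\le Q(\phi_T)+\varepsilon Q(\phi)$. Using the minimality of $\phi_T$ and letting $\varepsilon\downarrow0$, we get $Q(\phi)+\int\phi_T^2\phi^2\ge0$.

Let $V_0$ be a weak $L^2$ cluster point of $\phi_T^2$ as $T\to\infty$, and set $V=V_0+e^{-t}$. Then $Q(\phi)+\int V\phi^2>0$ for every nonzero test function.

Suppose that a nontrivial solution $y$ of the equation in (N) had two zeros $0<s_1<s_2$. Put $w(t)=\exp\int_0^ta$ and $\phi=w^{1/2}y\,\mathbf 1_{[s_1,s_2]}$. Integration by parts gives
$$Q(\phi)+\int V\phi^2=\int_{s_1}^{s_2}w\big[\dot y^2-(\beta-V)y^2\big]dt=0,$$
a contradiction. Hence $y$ or $-y$ is eventually positive. ∎

The next lemma supplies the coefficient of our Lyapunov function.

**Lemma 2** *If (N) holds, there are $t_1\ge0$ and a bounded locally absolutely continuous function $\theta$ on $[t_1,\infty)$ such that*
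$$2\theta-m\ge c>0\qquad\text{and}\qquad W:=\dot\theta-a\theta+1+\beta\theta^2\in L^2(t_1,\infty).$$

*Proof* For large $t$, the function $r=-\dot y/y$ satisfies $\dot r=r^2-ar+\beta-V$. Let $v(t)=\int_0^te^{s-t}V(s)\,ds$. Then $v(t)\to0$, and $\tilde r=r+v$ satisfies
$$\dot{\tilde r}=r^2-ar+\beta-v.$$
Put $r_0=\beta_0/(8\alpha_1)$. For large $t$ we have $\dot{\tilde r}\ge\beta_0/4$ whenever $\tilde r\le r_0$, so eventually $\tilde r\ge r_0$. There is also $r_1>0$ such that $\dot{\tilde r}\ge\tilde r^2/2$ whenever $\tilde r\ge r_1$. Since $\tilde r$ does not blow up, it stays below $r_1$. Thus $r$ eventually lies between two positive constants. The same is true of $\theta=1/r$, and $W=V\theta^2\in L^2$.

The bounded function $B=m(2\theta-m)$ satisfies $\dot B=2\alpha B-2m(\beta\theta^2-W)$. Therefore
$$B(t)=2\int_t^\infty\exp\Big(-2\int_t^s\alpha\Big)\,m(\beta\theta^2-W)\,ds.$$
The contribution of $W$ tends to zero, so $\liminf B>0$. ∎

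Condition (H) can often be checked by the following test.

**Lemma 3** *If $(\beta-\dot r-ar+r^2)^+\in L^2(0,\infty)$ for some locally absolutely continuous $r$, then (H) holds. In particular, (H) holds if $(\beta m^2-1)^+\in L^2(0,\infty)$.*

*Proof* Integration by parts gives
$$Q(\phi)=\int\big(\dot\phi-\tfrac a2\phi+r\phi\big)^2-\int(\beta-\dot r-ar+r^2)\phi^2.$$
The first claim follows from the Cauchy–Schwarz inequality. For the second, take $r=1/m$, for which $\dot r+ar-r^2=1/m^2$. ∎

## 4 Global convergence

We first prove that (N) is sufficient.

**Theorem 1** *Assume (A) and (N). Let $(S_t)$ be a residual family for $Z$, let $x^*\in Z$, and let $x$ be a trajectory of (2). Put $R=\|x(0)-x^*\|+\|\dot x(0)\|$.*

*(i) We have*
$$\sup_{t\ge0}\|x(t)-x^*\|^4+\int_0^\infty\big(\|\dot x(t)\|^4+\|S_tx(t)\|^4\big)dt\le MR^4.$$
*Moreover, $\dot x(t)\to0$ and $\|x(t)-x^*\|$ converges.*

*(ii) If the family is demiclosed, then $x(t)$ converges weakly to a point of $Z$.*

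*(iii) If the family has an error bound with constant $\kappa$, then $\|x(t)-x^*\|\le MRe^{-ct}$, where $c,M$ depend only on $\alpha,\beta,\kappa$.*

*Proof* Write $u=x-x^*$, $p=\dot x$ and $g=S_tx$, so that $\dot p=-\alpha p-\beta g$. Take $t_1,\theta,W$ from Lemma 2. Since $\|g\|\le\|u\|$, Gronwall's lemma gives $\|u\|+\|p\|\le MR$ on $[0,t_1]$. For $t\ge t_1$ define
$$e=g+\theta p,\qquad D=\langle g,u-g\rangle+\|e\|^2,\qquad\Phi=\langle p,u+\theta p\rangle,$$
$$E=\tfrac12\|u\|^2+m\Phi=\tfrac12\|u+mp\|^2+\tfrac12m(2\theta-m)\|p\|^2.$$
By Lemma 2, $E$ is comparable to $\|u\|^2+\|p\|^2$. By (1), $\|e\|^2\le D\le ME$. Note also that $D=\langle g,u\rangle+2\theta\langle g,p\rangle+\theta^2\|p\|^2$. Direct computation now gives
$$\theta\Phi=\langle e,u+2\theta p\rangle-D,\tag{3}$$
$$\dot\Phi=-\alpha\Phi-\beta D+\Big(\frac\theta m+W\Big)\|p\|^2,\tag{4}$$
$$\dot E=-m\beta D+mW\|p\|^2.\tag{5}$$

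The dissipation $D$ in (5) does not control $\|p\|^2$. We will instead extract a term $\|p\|^4$ from (4). By (3) we have $|\Phi|+D\le M\sqrt{ED}$. From $\dot p=(\beta\theta-\alpha)p-\beta e$ we get
$$\Big|\frac d{dt}\|p\|^2\Big|\le M\big(\|p\|^2+\sqrt{ED}\big).$$
Combining these bounds with (4), $\|p\|^2\le ME$ and Young's inequality, we obtain
$$\begin{aligned}\frac d{dt}\big(\Phi\|p\|^2\big)&\ge\frac\theta m\|p\|^4-M\sqrt{ED}\,\|p\|^2-MED-M|W|E\|p\|^2\\&\ge c\|p\|^4-MED-MW^2E^2.\end{aligned}\tag{6}$$
On the other hand, (5) yields
$$\frac d{dt}E^2\le-cED+M|W|E\|p\|^2.\tag{7}$$

Consider
$$\mathscr L=E^2-\varepsilon\Phi\|p\|^2.$$
Fix $\varepsilon>0$ so small that $E^2/2\le\mathscr L\le2E^2$, and that the term $\varepsilon MED$ coming from (6) is at most half of the term $cED$ in (7). Apply Young's inequality to the last term of (7), and use
$$\|g\|^4\le M(\|e\|^4+\|p\|^4)\le M(ED+\|p\|^4).$$
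This gives
$$\dot{\mathscr L}\le MW^2\mathscr L-c\big(\|p\|^4+\|g\|^4\big).\tag{8}$$

Since $W^2$ is integrable, (8) implies the estimate in (i) and the convergence of $\mathscr L(t)$. As $p\in L^4$ and $\dot p$ is bounded, $p(t)\to0$. Consequently $\mathscr L-\frac14\|u\|^4\to0$, and $\|u(t)\|$ converges. This proves (i).

For (ii), let $\tau_n\to\infty$ and $x(\tau_n)\rightharpoonup\bar x$. Since $g\in L^4$, there are $s_n\in[\tau_n,\tau_n+1]$ with $g(s_n)\to0$. Since $p\to0$, we also have $x(s_n)\rightharpoonup\bar x$. Thus $\bar x\in Z$, and Lemma 1 applies.

In case (iii) we have $\mathscr L\le M(\|p\|^4+\|g\|^4)$. Then (8) gives $\dot{\mathscr L}\le(MW^2-c)\mathscr L$, and the claim follows by integration. ∎

We turn to necessity. For a bounded measurable function $\omega\ge0$, let $u_\omega$ be the complex solution of
$$\ddot u+\alpha\dot u+\beta\zeta(\omega(t))u=0,\qquad u(0)=1,\quad\dot u(0)=0.$$
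If $\omega>0$, this is a trajectory for the planar game with $\lambda(t)=\omega(t)$. Define
$$\mathcal Kh(t)=\int_0^t\exp\Big(-\int_s^t\alpha\Big)h(s)\,ds,\qquad G_T(\omega)=\int_0^Tm\big[(\mathcal K(\beta\omega))^2-\beta\omega^2\big]dt.$$
The operator $\mathcal K$ has norm at most $1/\alpha_0$ on every $L^q(0,T)$. Hence, for conjugate exponents $q,q'$ and all $T\le\infty$,
$$|G_T(\omega)-G_T(\tilde\omega)|\le M\|\omega+\tilde\omega\|_q\|\omega-\tilde\omega\|_{q'}.\tag{9}$$
Put $\varepsilon_0=\min\{1,\alpha_0^2/(8\beta_1)\}$.

**Lemma 4** *If $0\le\omega\le\varepsilon_0$, then for every $T>0$,*
$$\big|\log|u_\omega(T)|-G_T(\omega)\big|\le M\Big(1+\int_0^T\omega^4\Big).$$

*Proof* All norms are taken on $(0,T)$. As long as $u_\omega\ne0$, the function $n=\dot u_\omega/u_\omega$ satisfies
$$n=-\mathcal K\big(\beta\zeta(\omega)+n^2\big).$$
As long as $|n|\le\alpha_0/2$, this identity gives $|n|\le2\beta_1\varepsilon_0/\alpha_0\le\alpha_0/4$. By continuity, $u_\omega$ never vanishes and $|n|\le\alpha_0/4$ everywhere. The same identity then gives $\|n\|_4\le M\|\omega\|_4$.

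Write $n=n_1-in_2$, so that
$$n_1=\mathcal K\Big(n_2^2-n_1^2-\frac{\beta\omega^2}{1+\omega^2}\Big),\qquad n_2=\mathcal K\Big(\frac{\beta\omega}{1+\omega^2}-2n_1n_2\Big).$$
The first equation gives $\|n_1\|_2\le M\|\omega\|_4^2$. By Hölder's inequality, the second gives $\|n_2-\mathcal K(\beta\omega)\|_{4/3}\le M\|\omega\|_4^3$.

Since $n_1=m(\dot n_1+\alpha n_1)-\frac d{dt}(mn_1)$, we have
$$\log|u_\omega(T)|=\int_0^Tn_1=\int_0^Tm\Big(n_2^2-n_1^2-\frac{\beta\omega^2}{1+\omega^2}\Big)dt-m(T)n_1(T).$$
By the preceding bounds, the last integral differs from $G_T(\omega)$ by at most $M\|\omega\|_4^4$. The boundary term is bounded. ∎

**Lemma 5** *Suppose that (H) fails. For all $\varepsilon\in(0,1]$ and $T_0,N\ge0$, there is a test function $\omega\ge0$ supported in $(T_0,\infty)$ with*
$$\|\omega\|_\infty\le\varepsilon,\qquad\|\omega\|_4\le\varepsilon,\qquad G_\infty(\omega)>N,\qquad\inf_TG_T(\omega)\ge-M\varepsilon^2.$$

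*Proof* Let $\phi\ge0$ be a test function. Put $\omega=m^{-1/2}\phi$ and $h=m^{1/2}\mathcal K(\beta\omega)$. Then $\dot h+\frac a2h=\beta\phi$, so
$$2\int\beta\phi^2=-2\int h\big(\dot\phi-\tfrac a2\phi\big)\le\int h^2+\int\big(\dot\phi-\tfrac a2\phi\big)^2.$$
It follows that $G_\infty(\omega)=\int h^2-\int\beta\phi^2\ge-Q(\phi)$.

Since $Q(|\phi|)=Q(\phi)$, the failure of (H) thus gives test functions $\omega\ge0$ with $\|\omega\|_4=\varepsilon$ and $G_\infty(\omega)$ arbitrarily large. We have $0\le\omega-\min\{\omega,\varepsilon\}\le\omega^3/\varepsilon^2$. By (9) with $q=4$, truncation at height $\varepsilon$ changes $G_\infty$ by at most $M\varepsilon^2$. So we may also assume $\omega\le\varepsilon$.

The function $T\mapsto G_T(\omega)$ is continuous and eventually nondecreasing. Let $s$ minimize it on $[T_0+1,\infty)$. Then $G_s(\omega)\le G_{T_0+1}(\omega)\le M(T_0+1)$. Set
$$\tilde\omega(t)=\min\{1,(t-s)^+\}\,\omega(t).$$
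For $T\le s$ we have $G_T(\tilde\omega)=0$. For $t\ge s$ we have $|\mathcal K(\beta\omega)-\mathcal K(\beta\tilde\omega)|(t)\le M\varepsilon e^{-\alpha_0(t-s)}$. Hence
$$G_T(\tilde\omega)\ge G_T(\omega)-G_s(\omega)-M\varepsilon^2\qquad\forall T\ge s.$$
If $G_\infty(\omega)$ was chosen large enough, $\tilde\omega$ has all the required properties. ∎

We can now prove the main result in continuous time.

**Theorem 2** *Under (A), the following statements are equivalent.*

*(a) Condition (N) holds.*

*(b) Condition (H) holds.*

*(c) For every residual family on a Hilbert space, all trajectories of (2) are bounded. If the family is demiclosed, they converge weakly to points of $Z$.*

*(d) For the planar game and every continuous $\lambda(t)>0$, all trajectories of (2) with $S_t=I-J_{\lambda(t)}$ are bounded.*

*(e) For every solvable monotone equilibrium problem on $\ell^2$ and every continuous $\lambda(t)\ge1$, all trajectories of (2) with $S_t=I-J_{\lambda(t)}$ are bounded.*

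*(f) For every locally Lipschitz $S:\mathbb R^3\to\mathbb R^3$ which vanishes only at $0$ and satisfies $\langle Sx,x\rangle\ge\|Sx\|^2$, all trajectories of (2) with $S_t=S$ are bounded.*

*Proof* Proposition 1 and Theorem 1 give (b)⇒(a)⇒(c). Statement (c) contains (d), (e) and (f). We assume that (H) fails and disprove these three statements.

By Lemma 5 there are times $0=T_0<T_1<\cdots$ tending to infinity and test functions $\omega_j\ge0$ supported in $(T_{j-1},T_j)$ such that
$$\|\omega_j\|_\infty,\ \|\omega_j\|_4\le2^{-j-1}\varepsilon_0,\qquad\inf_TG_T(\omega_j)\ge-M4^{-j},\qquad G_T(\omega_j)\ge j^2\quad\forall T\ge T_j.$$

*Failure of (d).* The $\omega_j$ have disjoint supports and $\mathcal K(\beta\omega_j)\ge0$. Therefore
$$G_T\Big(\sum_j\omega_j\Big)\ge\sum_jG_T(\omega_j)\to\infty\qquad(T\to\infty).$$
Let $\omega=\sum_j\omega_j+\frac12\varepsilon_0e^{-t}$. This function is positive, locally Lipschitz, bounded by $\varepsilon_0$, and belongs to $L^4$. By (9) with $q=\infty$, we still have $G_T(\omega)\to\infty$. Lemma 4 gives $|u_\omega(t)|\to\infty$.

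*Failure of (e).* Take the product game with $\lambda=1+\sum_j\omega_j/\kappa_j$. On $[0,T_j]$ we have
$$\kappa_j\lambda=\omega_j+\kappa_j\Big(1+\sum_{l<j}\omega_l/\kappa_l\Big).$$
By continuous dependence on the coefficients, the numbers $\kappa_j$ can be chosen successively so small that $|u_{\kappa_j\lambda}(T_j)|\ge\frac12|u_{\omega_j}(T_j)|$. By Lemma 4 the right side is at least $ce^{j^2}$. The trajectory starting at rest from $(2^{-j})_j$ has coordinates $2^{-j}u_{\kappa_j\lambda}$, so it is unbounded.

*Failure of (f).* We add a coordinate which records the time. The solution of
$$\dot r=r^2-\alpha r+\varepsilon_0\beta,\qquad r(0)=\alpha_0/4,$$
stays in $(0,\alpha_0/2)$, because the right side is uniformly positive near $r=0$ and uniformly negative near $r=\alpha_0/2$. So $\tau(t)=\exp(-\int_0^tr)$ satisfies $\dot\tau<0$ and $\ddot\tau+\alpha\dot\tau+\varepsilon_0\beta\tau=0$.

Let $\omega$ be the function used for (d), and let $x(t)=(u_\omega(t),\tau(t))\in\mathbb C\times\mathbb R$. Since $|u_\omega|\to\infty$ and $\dot\tau<0$, the image of $x$ is closed, and $x(t)\mapsto\log\omega(t)$ is a well defined locally Lipschitz function on it. Extend it to a locally Lipschitz function $h$ on $\mathbb C\times\mathbb R$, using Lipschitz extension on balls and a partition of unity. Define
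$$S(u,\tau)=\big(\zeta(e^{h(u,\tau)})\,u,\ \varepsilon_0\tau\big).$$
As $\operatorname{Re}\zeta=|\zeta|^2>0$ on $(0,\infty)$ and $\varepsilon_0\le1$, this map has the properties listed in (f). The curve $x$ is an unbounded trajectory for it. ∎

**Corollary 1** *Let $f,\lambda,\xi,x^*$ be as in Example 1(a), and assume (A). If the pair $(\alpha,\beta/\xi)$ satisfies (N), then every trajectory of*
$$\ddot x+\alpha(t)\dot x+\beta(t)\big(x-\psi_\lambda(x)\big)=0$$
*converges exponentially to $x^*$. This is the case if $(\beta m^2-\xi)^+\in L^2$, and in particular if for some $t_0$,*
$$\sup_{t\ge t_0}\beta(t)\le\xi\inf_{t\ge t_0}\alpha(t)^2.\tag{10}$$

*Proof* Apply Theorem 1(iii) to $S=\xi(I-\psi_\lambda)$, and use Lemma 3 and Proposition 1. Under (10) we have $\beta m^2\le\xi$ on $[t_0,\infty)$. ∎

*Remark 1* (i) The hypotheses of [17, Theorem 2] imply (A) and $\limsup\beta\le\frac\xi2\lim\alpha^2$, hence (10). Likewise, the conditions of [5,9] quoted in the introduction imply (10) with $\xi=1$. Condition (10) requires neither monotonicity nor regularity, and it allows equality.

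(ii) Vanishing damping can be treated by a change of time. Let $\alpha=\gamma/t$ and $\beta=b/t^2$ for $t\ge1$, with $\gamma>1$ and $b>0$. The substitution $t=e^s$ produces the constant coefficients $\gamma-1$ and $b$. By Example 3 below, the exact condition is $b\le(\gamma-1)^2$.

(iii) The exponent $4$ in Theorem 1(i) cannot be lowered. Take $\alpha=\beta=1$ and a small constant $\omega$. Then $|G_T(\omega)|\le2\omega^2$, so by Lemma 4 the residual $|\zeta(\omega)u_\omega|$ stays above $c\omega$ on $[0,\omega^{-4}]$.

## 5 Convergence of a discrete system

For a residual family $(S_k)$ and starting points $x_0,x_1$, the relaxed inertial algorithm is
$$y_k=x_k+\rho_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\eta_kS_ky_k,\qquad k\ge1.\tag{11}$$
For Example 1(a), this is the method of [17] with relaxation $\xi\eta_k$. For $S_k=I-J_{\lambda_k}$ and $\eta_k=1$, it is the inertial proximal algorithm of [1].

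We always assume $0\le\rho_k\le\bar\rho<1$. Put
$$m_k=1+\sum_{j>k}\rho_{k+1}\cdots\rho_j,\qquad\text{so that}\qquad m_{k-1}=1+\rho_km_k,\quad1\le m_k\le\frac1{1-\bar\rho}.$$
Write $p_k=x_k-x_{k-1}$ and $d_k=y_k-x_{k+1}$. If $x^*\in Z$ and $\nu_k\le2/\eta_k-1$, then (1) gives
$$\sigma_k:=\|y_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\nu_k\|d_k\|^2\ge0.\tag{12}$$
We start with the counterpart of Theorem 1.

**Proposition 2** *Let (12) hold with a bounded sequence $(\nu_k)$. Suppose that there are numbers $\theta_k$ with $m_k-1+c\le\theta_k\le\nu_k-c$ for large $k$. Put*
$$s_k=\frac{\theta_k}{\nu_k-\theta_k},\qquad W_k=\rho_k(1+\rho_k+\rho_k\nu_ks_k)-\frac{m_{k-1}}{m_k}\theta_{k-1},\tag{13}$$
*and assume $W^+\in\ell^2$. Then $\|x_k-x^*\|$ converges and $\sum_k(\|p_k\|^4+\|d_k\|^4)<\infty$. If moreover $\|y_k-x^*\|\le\kappa\|d_k\|$ for all $k$, then $x_k$ converges linearly to $x^*$.*

*Proof* We may take $x^*=0$, and we consider only large $k$. The numbers $s_k$ lie between positive constants, and $\nu_ks_k=\theta_k(1+s_k)$. Define
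$$e_k=d_k+s_k\rho_kp_k,\qquad D_k=\sigma_k+(\nu_k-\theta_k)\|e_k\|^2+W_k^-\|p_k\|^2,$$
$$\begin{aligned}E_k&=\|x_{k-1}\|^2+m_{k-1}\big(\|x_k\|^2-\|x_{k-1}\|^2+\theta_{k-1}\|p_k\|^2\big)\\&=\|x_{k-1}+m_{k-1}p_k\|^2+m_{k-1}(\theta_{k-1}+1-m_{k-1})\|p_k\|^2.\end{aligned}$$
Then $E_k$ is comparable to $\|x_k\|^2+\|p_k\|^2$, and (12) gives $E_{k+1}+D_k+D_{k+1}\le ME_k$. Since $p_{k+1}=\rho_kp_k-d_k$, we have the identities
$$\|y_k\|^2=\|x_k\|^2+\rho_k\big(\|x_k\|^2-\|x_{k-1}\|^2\big)+\rho_k(1+\rho_k)\|p_k\|^2,$$
$$\theta_k\|p_{k+1}\|^2-\nu_k\|d_k\|^2=\rho_k^2\nu_ks_k\|p_k\|^2-(\nu_k-\theta_k)\|e_k\|^2.$$
Together they yield
$$E_{k+1}-E_k=m_k\big(W_k^+\|p_k\|^2-D_k\big).\tag{14}$$

The main step is to show that
$$\|p_k\|^2\le MR_k,\qquad R_k:=\sqrt{E_k(D_k+D_{k+1})}.\tag{15}$$
Let $X_j=1+\rho_j+\rho_j\nu_js_j$. As $\nu_js_j\ge\theta_j\ge m_j-1$, we have $X_j\ge m_{j-1}$. Hence (13) gives
$$\theta_{j-1}=\Big(1-\frac1{m_{j-1}}\Big)X_j-\frac{m_j}{m_{j-1}}W_j\le\rho_j(1+\nu_js_j)+m_jW_j^-.\tag{16}$$
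Call $j$ *critical* if $m_jW_j^-\le\delta$. By (16) and $\theta_{j-1}\ge c$, we can fix $\delta>0$ so small that $\rho_j\ge2\delta$ for every critical $j$. Write $p_{k+1}=\ell_kp_k-e_k$, where $\ell_k=\rho_k(1+s_k)$.

If $k$ is not critical, then $\|p_k\|^2\le MD_k$. If $k$ is critical and $k+1$ is not, then $\ell_k\ge2\delta$ and
$$\|p_k\|^2\le M\big(\|p_{k+1}\|^2+\|e_k\|^2\big)\le M(D_{k+1}+D_k).$$
In both cases (15) follows.

Suppose that $k$ and $k+1$ are both critical. For $j=k,k+1$, substitute $d_j=e_j-s_j\rho_jp_j$ into $\sigma_j=2\langle d_j,x_j+\rho_jp_j\rangle-(1+\nu_j)\|d_j\|^2$. Both $\sigma_j$ and all terms containing $e_j$ are $O(R_k)$. Dividing by $s_j\rho_j$, we find
$$2\langle p_j,x_j\rangle+b_j\|p_j\|^2=O(R_k),\qquad b_j:=\rho_j(2+s_j+\nu_js_j).$$
In the relation for $j=k+1$, insert $p_{k+1}=\ell_kp_k-e_k$ and $x_{k+1}=x_k+p_{k+1}$. Divide by $\ell_k$ and subtract the relation for $j=k$. The result is
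$$\big[\ell_k(2+b_{k+1})-b_k\big]\|p_k\|^2=O(R_k).$$
Now $b_k\le\ell_k(2+\theta_k)$, and (16) gives $b_{k+1}-\theta_k\ge\rho_{k+1}-\delta\ge\delta$. So the bracket is at least $2\delta^2$, and (15) is proved.

By (14), (15) and Young's inequality, for each $\varepsilon>0$,
$$E_{k+1}\le E_k-D_k+\varepsilon(D_k+D_{k+1})+M\varepsilon^{-1}(W_k^+)^2E_k.$$
Fix $\varepsilon\le1/4$ so small that $\mathscr L_k:=E_k-2\varepsilon D_k\ge E_k/2$. Then
$$\mathscr L_{k+1}\le\big(1+M(W_k^+)^2\big)\mathscr L_k-\varepsilon(D_k+D_{k+1}).\tag{17}$$
Hence $\mathscr L_k$ converges and $\sum D_k<\infty$. By (15), $\|p_k\|^4+\|d_k\|^4\le MR_k^2$, which is summable. Thus $\mathscr L_k-\|x_k\|^2\to0$, and $\|x_k\|$ converges.

Under the error bound we have $E_k^2\le M(\|p_k\|^4+\|d_k\|^4)\le MR_k^2$, so $E_k\le M(D_k+D_{k+1})$. Then (17) gives linear convergence. ∎

For the characterization we assume
$$0<\inf\rho_k\le\sup\rho_k<1,\qquad0<\inf\eta_k\le\sup\eta_k<2,\tag{A′}$$
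and we take $\nu_k=2/\eta_k-1$. A *test sequence* is a finitely supported real sequence $(\phi_k)_{k\ge1}$ with $\phi_1=0$. Put
$$Q_d(\phi)=\sum_{k\ge1}m_k\big[\nu_k(\phi_{k+1}-\rho_k\phi_k)^2-\rho_k(1+\rho_k)\phi_k^2\big].$$
The discrete condition is the following.

**(H′)** There is $K\ge0$ such that $Q_d(\phi)\ge-K\|\phi\|_4^2$ for all test sequences $\phi$.

**Lemma 6** *Under (A′) and (H′), there are numbers $\theta_k$ as required in Proposition 2.*

*Proof* Let $\chi$ minimize $Q_d(\phi)+\frac12\sum m_k\phi_k^4$ over sequences supported in $\{2,\dots,N\}$. As in Proposition 1, $\|\chi^2\|_2\le K$. The off-diagonal coefficients of $Q_d$ are nonpositive, so the Cauchy–Schwarz inequality gives
$$Q_d\big((\chi^2+\varepsilon\phi^2)^{1/2}\big)\le Q_d(\chi)+\varepsilon Q_d(\phi).$$
Let $\varepsilon\downarrow0$, take a weak limit of $\chi^2$ as $N\to\infty$, and add $2^{-k}$. This produces $V\in\ell^2$ such that $Q_d(\phi)+\sum m_kV_k\phi_k^2>0$ for all nonzero test sequences.

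Now let $\phi_1=0$ and $\phi_2=1$. Writing $\pi_k=m_k\nu_k(\phi_{k+1}-\rho_k\phi_k)$, define the further terms by
$$\pi_{k-1}-\rho_k\pi_k=m_k\big(\rho_k(1+\rho_k)-V_k\big)\phi_k,\qquad k\ge2.\tag{18}$$
On the truncation of $\phi$ to $k\le N$, the positive form above takes the value $m_N\nu_N\rho_N\phi_N\phi_{N+1}$. By induction, $\phi_k>0$ for all $k\ge2$.

Since $V_k\to0$, the right side of (18) is positive for large $k$. Suppose that $\pi_k\le0$ for some large $k$. Then all later $\pi_j$ are negative and $\pi_{j+1}<\pi_j/\bar\rho$, so $\pi_j\to-\infty$. But then $\phi_j$ is positive and decreasing, which makes $\pi_j$ bounded. This contradiction shows that $\pi_k>0$ for large $k$.

Put $\theta_k=\nu_k(1-\rho_k\phi_k/\phi_{k+1})\in(0,\nu_k)$. Then $s_k=\phi_{k+1}/(\rho_k\phi_k)-1>0$, and (18) divided by $m_k\phi_k$ says that $W_k=V_k$. For large $k$, (13) now gives $\theta_{k-1}\ge c$. Together with $\theta_{k-1}<\nu_{k-1}$, it also gives $s_k\le M$. So $\nu_k-\theta_k=\nu_k/(1+s_k)\ge c$.

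Finally, by (13) the bounded sequence $B_k=m_k(\theta_k+1-m_k)$ satisfies
$$B_{k-1}=\rho_k^2B_k+m_k\big(\rho_k^2\theta_ks_k-V_k\big).$$
The last term is at least $c$ for large $k$. Iterating gives $B_k\ge c$ for large $k$. ∎

For a sequence $\omega\ge0$, let $x^\omega$ be the complex sequence generated by (11) with $S_ky=\zeta(\omega_k)y$ and $x_0=x_1=1$. Define $h_1=0$, $h_{k+1}=\rho_kh_k+\eta_k\omega_k$, and
$$G_N(\omega)=\sum_{k=1}^Nm_k\big[\rho_k(1+\rho_k)h_k^2-\nu_k\eta_k^2\omega_k^2\big].$$

**Lemma 7** *Under (A′) there is $\varepsilon_1>0$ such that $\big|2\log|x_N^\omega|-G_N(\omega)\big|\le M$ for all $N$, whenever $\|\omega\|_4\le\varepsilon_1$.*

*Proof* Using principal logarithms, define $n_1=0$ and
$$n_{k+1}=\log\big(1+\rho_k(1-e^{-n_k})\big)+\log\big(1-\eta_k\zeta(\omega_k)\big).$$
For small arguments, $|n_{k+1}|\le(\bar\rho+M|n_k|)|n_k|+M\omega_k$. So if $\varepsilon_1$ is small, the sequence is well defined, $\|n\|_4\le M\varepsilon_1$, and $x^\omega_k=e^{n_k}x^\omega_{k-1}$.

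The first logarithm is a power series in $n_k$ with real coefficients, beginning with $\rho_kn_k-\frac12\rho_k(1+\rho_k)n_k^2$. The second has real part $-\frac12\nu_k\eta_k^2\omega_k^2+O(\omega_k^4)$ and imaginary part $-\eta_k\omega_k+O(\omega_k^3)$. Write $n_k=v_k-iw_k$. Using $|\operatorname{Re}n_k^3|\le M(v_k^2+|n_k|^4)$, we obtain
$$2(v_{k+1}-\rho_kv_k)=\rho_k(1+\rho_k)w_k^2-\nu_k\eta_k^2\omega_k^2+O\big(v_k^2+|n_k|^4+\omega_k^4\big),\tag{19}$$
$$w_{k+1}-\rho_kw_k=\eta_k\omega_k+O\big(|v_k||n_k|+|n_k|^3+\omega_k^3\big).$$
These relations give first $\|v\|_2\le M$ and then $\|w-h\|_{4/3}\le M$. Multiply (19) by $m_k$ and sum over $k\le N$. The right side becomes $G_N(\omega)+O(1)$. The left side becomes $2\sum_{k\le N}v_k+2m_Nv_{N+1}=2\log|x_N^\omega|+O(1)$. ∎

**Theorem 3** *Under (A′), the following statements are equivalent.*

*(a) Condition (H′) holds.*

*(b) For every residual family on a Hilbert space, all sequences generated by (11) are bounded. They converge weakly to points of $Z$ if the family is demiclosed, and linearly if it has an error bound.*

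*(c) For every solvable monotone equilibrium problem on $\ell^2$ and all $\lambda_k\ge1$, all sequences generated by (11) with $S_k=I-J_{\lambda_k}$ are bounded.*

*Proof* Assume (a). By Lemma 6 and Proposition 2, $\|x_k-x^*\|$ converges for every $x^*\in Z$, while $y_k-x_k\to0$ and $S_ky_k=d_k/\eta_k\to0$. So (b) follows from Lemma 1 and the last assertion of Proposition 2. Clearly (b) implies (c).

Suppose that (H′) fails. Setting a fixed number of initial entries of $\phi$ to zero changes $Q_d(\phi)$ by $O(\|\phi\|_4^2)$. Hence (H′) also fails on test sequences supported beyond any given index. For such a sequence put $\omega_k=|\phi_{k+1}-\rho_k\phi_k|/\eta_k$. Then $\|\omega\|_4\le M\|\phi\|_4$ and $h_k\ge|\phi_k|$. Thus $G_N(\omega)\ge-Q_d(\phi)$ for large $N$.

After scaling, Lemma 7 yields integers $0=N_0<N_1<\cdots$ and sequences $\omega^j\ge0$ supported in $(N_{j-1},N_j)$ with $|x^{\omega^j}_{N_j}|>4^j$. Take the product game with $\lambda=1+\sum_j\omega^j/\kappa_j$. As in Theorem 2, the $\kappa_j$ can be chosen successively so small that $|x^{\kappa_j\lambda}_{N_j}|>4^j$. The sequence starting from $x_0=x_1=(2^{-j})_j$ is then unbounded, so (c) fails. ∎

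The next result allows some $\rho_k$ to vanish. It removes both the monotonicity assumption and the strict inequality from the theorem of Alvarez and Attouch [1].

**Corollary 2** *Let $0<\rho<1$, and suppose that*
$$0\le\rho_k\le\rho,\qquad0<\inf_k\eta_k\le\sup_k\eta_k\le\frac{2(1-\rho)^2}{1-\rho+2\rho^2}.$$
*Then statement (b) of Theorem 3 holds. In particular, the inertial proximal algorithm with $\inf\lambda_k>0$ and arbitrary $\rho_k\in[0,1/3]$ converges weakly to a solution, for every solvable monotone equilibrium problem or maximal monotone inclusion.*

*Proof* Inequality (12) holds with the constant $\nu=\rho(1+\rho)/(1-\rho)^2$. Take $\theta_k=\theta=\nu(1-\rho)$, so that $s_k=s=(1-\rho)/\rho$. Then $\nu-\theta>0$ and $\theta-(m_k-1)\ge\rho^2/(1-\rho)$. Since $m_{k-1}/m_k\ge\rho_k+1-\rho$, we have
$$W_k\le P(\rho_k),\qquad P(r):=r(1+r+r\nu s)-(r+1-\rho)\theta.$$
The polynomial $P$ is convex, with $P(0)<0$ and $P(\rho)=0$. So $W_k\le0$, and Proposition 2 applies. We conclude as in Theorem 3. For $\rho=1/3$, the upper bound on $\eta_k$ equals $1$. ∎

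The characterization also limits what inertia can achieve. The points $z_k=x_{k-1}+m_{k-1}p_k$ satisfy $z_{k+1}=z_k-m_kd_k$. Thus $m_k$ is the factor by which inertia lengthens the $k$th step.

**Corollary 3** *Assume (A′) with $\eta_k=1$. Then (H′) says that, for some $K$ and all test sequences $\phi$,*
$$2\sum_k(m_{k-1}-1)\phi_k\phi_{k+1}\le\sum_k\phi_k^2+K\|\phi\|_4^2.\tag{20}$$
*Every inertial sequence satisfying the equivalent statements of Theorem 3 obeys*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^Nm_k\le\frac32,$$
*and $\rho_k\equiv1/3$ attains this bound.*

*Proof* For $\nu_k=1$, the coefficient of $\phi_k^2$ in $Q_d$ is $m_{k-1}-\rho_km_k=1$. The coefficient of $\phi_k\phi_{k+1}$ is $-2\rho_km_k=-2(m_{k-1}-1)$. This gives (20). Testing (20) with the indicator of $\{2,\dots,N+2\}$ yields
$$2\sum_{k=1}^N(m_k-1)\le N+1+K\sqrt{N+1}.$$
For $\rho_k\equiv1/3$ we have $m_k=3/2$, and (20) holds with $K=0$. ∎

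## 6 Examples

In the first two examples $\alpha$ is constant and $\beta(t)=\alpha^2+\epsilon(t)$. Then $a=2\alpha$ and $Q(\phi)=\int(\dot\phi^2-\epsilon\phi^2)$. In particular, (H) holds if $\epsilon\le0$. We denote by $\chi_T$ the trapezoidal function which equals $1$ on $[2,T]$ and vanishes outside $[1,T+1]$.

**Example 3** *If $\epsilon\ge0$ is nonincreasing, then (H) holds if and only if $\epsilon\in L^2$.*

Sufficiency follows from Lemma 3. For necessity, let $h(t)=\int_t^{t+1}\sqrt\epsilon$ and $\phi=\chi_Th$. The function $h$ is bounded, Lipschitz and monotone, so $\int\dot\phi^2\le M$. Since $h^2\le\epsilon$, condition (H) gives
$$\|\phi\|_4^4\le\int\epsilon\phi^2\le M+K\|\phi\|_4^2.$$
Letting $T\to\infty$ shows that $h\in L^4$. As $\epsilon(t+1)\le h(t)^2$, we get $\epsilon\in L^2$.

Thus $\epsilon(t)=(1+t)^{-\gamma}$ is admissible exactly for $\gamma>1/2$, although the condition $\beta<\alpha^2$ of [5] is then violated at every time.

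**Example 4** *If $\alpha>1$ and $\epsilon(t)=(1+t)^{-\gamma}\sin t$ with $\gamma>0$, then (H) holds if and only if $\gamma>1/4$.*

Put $h=(1+t)^{-\gamma}$. For $r=\alpha-h\cos t$ we have
$$\beta-\dot r-ar+r^2=\dot h\cos t+h^2\cos^2t.$$
This lies in $L^2$ when $\gamma>1/4$, so Lemma 3 applies. Conversely, take $\phi=\chi_T(h+h^2\sin t)$. Integrals of a power of $h$ against a periodic function of mean zero stay bounded. Therefore
$$-Q(\phi)=\int_0^Th^4(2\sin^2t-\cos^2t)\,dt+O(1)=\frac12\int_0^Th^4+O(1).$$
Since $\|\phi\|_4^4\le16\int_0^{T+1}h^4$, condition (H) fails when $\gamma\le1/4$.

**Example 5** *If $\alpha,\beta$ have a common period, then (H) holds if and only if $Q\ge0$.*

Indeed, suppose $Q(\phi)<0$. The sum of $N$ disjoint translates of $\phi$ by periods has form value $NQ(\phi)$ and squared $L^4$ norm $\sqrt N\|\phi\|_4^2$. This violates (H) for large $N$.

As a consequence, no pointwise inequality $\beta(t)\le\varepsilon\alpha(t)^2$ is sufficient by itself, however small $\varepsilon>0$ is. Let $\alpha$ have period $1$, with $\alpha=n$ on $[0,1/n)$ and $\alpha=1$ on $[1/n,1)$, and let $\beta=\varepsilon\alpha^2$. Then $\int_t^{t+1}\alpha\le2$, so $m\ge e^{-2}$. Hence on $[0,3]$ the weight $w=\exp\int_0^ta$ lies between $1$ and a constant independent of $n$. Fix a test function $y$ supported in $(0,3)$ and equal to $1$ on $[1,2]$. With $M$ independent of $n$,
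$$Q(w^{1/2}y)=\int w(\dot y^2-\beta y^2)\le M-\varepsilon n.$$
This is negative for large $n$, and Theorem 2 then provides an unbounded trajectory. So the monotonicity assumptions of [9,17] can be replaced by (10), but for general residual maps they cannot be replaced by a pointwise bound on $\beta/\alpha^2$.
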